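\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\DB}{\Delta_{\mathrm B}}
\newcommand{\DN}{\Delta^*_{\mathrm{NP}}}

\begin{document}

\title{The minimum age of M/G/1 queues with HARQ at light and heavy load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Updates arrive at a server as a Poisson process of rate $\lambda$, and their i.i.d.\ service times are learned only on completion. Najm, Yates and Soljanin computed the average age of two bufferless disciplines and recommended blocking for hybrid ARQ. We study the minimum over all causal disciplines, including those that store, idle, resume or share the server. For every service law of finite variance and every $\lambda$, one waiting place improves on blocking by an explicit amount. For NBUE service times the resulting discipline is optimal up to $O(\lambda^2)$. For $K$-symbol updates sent with infinite incremental redundancy at a fixed erasure rate $\delta$ and any load $\rho\ge4$, we determine the minimum age up to $O(e^{-bK}+e^{-b\rho}/\lambda)$, where $b>0$. For fixed $\lambda$ and $K\to\infty$ it equals $\frac{3K+\delta}{2(1-\delta)}+\frac1{3\lambda}+o(1)$. The coefficient of $1/\lambda$ is $1/2$ for blocking and $1-e^{-1/2}$ for the best non-preemptive discipline, so the minimum cannot be reached without preemption.
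\end{abstract}

\section{Introduction}

A monitor whose freshest update was generated at time $u(t)$ has age $\Delta(t)=t-u(t)$ \cite{kyg}. We measure freshness by the average age
\begin{equation}
\Delta=\limsup_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau\Delta(t)\,\mathrm dt .
\end{equation}
Suppose updates are generated at Poisson rate $\lambda$ and need a random service time $S$ of mean $m$. The load is $\rho=\lambda m$. Najm, Yates and Soljanin \cite[Thms.~1 and 5]{nys} showed that a bufferless server which always blocks, or always preempts, has average age
\begin{equation}\label{eq:nys}
\DB=\frac1\lambda+m+\frac{\lambda\E(S^2)}{2(1+\rho)},\qquad
\Delta_{\mathrm P}=\frac1{\lambda\E(e^{-\lambda S})},
\end{equation}
respectively. They applied these formulas to two hybrid ARQ (HARQ) protocols on a channel with erasure rate $\delta$: infinite incremental redundancy (IIR) and fixed redundancy (FR). Among the four combinations they recommended IIR with blocking. For $K$-symbol updates its age decreases to $(3K+\delta)/(2(1-\delta))$ as $\lambda\to\infty$.

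Much of the later work keeps the server bufferless. Kavitha, Altman and Saha \cite{kas} observed that preemption beats blocking at small rates, and studied switching between the two. Threshold structure for slotted systems was established in \cite{wfy}. Preemption based on the elapsed service time is analyzed in \cite{akar}, and Li, \.Ince and Uysal \cite{liu} characterize the best bufferless preemption rule by optimality equations.

Particular disciplines with a waiting place have also been analyzed. They keep the newest arrival \cite{cce,imtt}, insert a wait before service \cite{zos}, or preempt according to the elapsed service time \cite{kkz}. The last of these is the closest to the disciplines used here. Less is known about the minimum over all disciplines. Bedewy, Sun and Shroff \cite{bss} found it for exponential service times, and located it within an additive $m$ for new-better-than-used service times. The best non-preemptive policy for a source that generates updates at will is given in \cite{sun}.

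In this paper we determine the minimum age $\Delta^*$ over all causal single-server disciplines at both ends of the load range. For IIR the results are as follows.
\begin{itemize}
\item For every $K$ and $\lambda$, we have $\Delta^*<\DB$ and $0\le\Delta^*-1/\lambda-m\le4m\rho^2$. As $\rho\to0$, both ages in \eqref{eq:nys} exceed $1/\lambda+m$ by order $m\rho$.
\item For fixed $\delta$ and $\rho\ge4$, an explicit fixed-point equation gives $\Delta^*$ up to $O(e^{-bK}+e^{-b\rho}/\lambda)$.
\item For fixed $\delta,\lambda$ and $K\to\infty$, the excess over $(3K+\delta)/(2(1-\delta))$ tends to $1/(2\lambda)$ under blocking, to $(1-e^{-1/2})/\lambda$ under the best non-preemptive discipline, and to $1/(3\lambda)$ under the best discipline.
\end{itemize}
The constant $1/3$ is attained by a simple rule. After a delivery, start the newest stored update if it is recent, and abandon it if the next arrival comes within twice the age it had at the start. Our disciplines use one waiting place, which the model of \cite{nys} does not have. Our lower bounds allow unlimited storage. As in \cite{nys}, updates are encoded separately and only their completion is reported.

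Section~\ref{sec:np} improves on blocking for general service times and treats light load. Section~\ref{sec:pre} introduces early preemption, and Section~\ref{sec:min} proves the matching lower bound at heavy load. Section~\ref{sec:harq} applies the results to HARQ, and Section~\ref{sec:num} gives numerical values.

\section{Preliminaries}

The service requirements are i.i.d.\ copies of $S>0$, independent of the arrivals, with $\E(S^2)<\infty$. A \emph{discipline} divides a total service rate of at most one among the updates that have arrived. It may use past arrivals, past completions and independent randomization. An update is delivered when its accumulated service reaches its requirement. A discipline is \emph{non-preemptive} if it serves one update at a time, at full rate, until completion. Let $\Delta^*$ and $\DN$ be the infima of $\Delta$ over all disciplines and over non-preemptive ones. The system starts empty with $u(0)=0$. We write
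\begin{gather*}
C_S=\frac{\mathrm{Var}(S)}{m^2},\qquad \Delta_\infty=m+\frac{\E(S^2)}{2m},\\
\nu=m+\frac1\lambda,\qquad q=\frac{\E(S^2)}{2\nu}.
\end{gather*}
Thus $\DB=\nu+q$, and $\DB\to\Delta_\infty$ as $\lambda\to\infty$.

A delivery is \emph{useful} if it lowers the age. The $j$th useful update is generated at $g_j$, has requirement $S_j$ and is delivered at $d_j$, with $g_0=d_0=0$. Cycle $j$ is $(d_{j-1},d_j]$. For the disciplines we construct, we use the following notation within a cycle: $(i)$ $T$ is the age at its start; $(ii)$ $V$ is the age, at that time, of the newest update that arrived during the preceding service, or $\infty$ if there is none; $(iii)$ $X$ is the time to the next arrival; $(iv)$ $w$ is the time until the update that will be delivered enters service; $(v)$ $x$ is the age of that update on entering service. Primes refer to the next cycle, so $T'=x+S$.

For a constant $\theta$, the integral of $\Delta(t)-\theta$ over such a cycle is
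\begin{equation}
c(T,w,S)=(T-\theta)(w+S)+\tfrac12(w+S)^2 .
\end{equation}
Over any interval with no useful delivery in its interior, the integral of $\Delta(t)-\theta$ is at least $-\theta^2/2$. We use the standard drift argument of average-cost control \cite{put}.

\begin{lemma}\label{lem:drift}
Let $c_j$ be the integral of $\Delta(t)-\theta$ over cycle $j$. Suppose the cycles are finite, the $c_j$ are integrable, and the number of cycles in $[0,\tau]$ has finite mean for each $\tau$. Let $\Phi_j$ be integrable, uniformly bounded below and known at time $d_j$. If $c_j+\Phi_j-\Phi_{j-1}$ has nonpositive mean given the history at $d_{j-1}$, then $\Delta\le\theta$.
\end{lemma}
\begin{proof}
Let $N$ be the first $j$ with $d_j>\tau$. The supermartingale $\sum_{j\le n}c_j+\Phi_n$, stopped at $N$, is bounded below by $-N\theta^2/2-O(1)$. By Fatou's lemma, $\E\sum_{j\le N}c_j$ is bounded above uniformly in $\tau$. Removing the interval $(\tau,d_N]$ adds at most $\theta^2/2$.
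\end{proof}

In our applications each cycle consists of a wait of at most $X$ and one service whose length is an independent copy of $S$. The finiteness and integrability conditions then hold.

\section{M/G/1/2 without preemption}\label{sec:np}

\subsection{Improving on blocking}
Put $y(T)=(T-q)/(\lambda\nu)$. After a delivery, serve the stored update at once if $V<y(T)$. Otherwise serve the next arrival. This rule is one step of policy improvement applied to blocking.

\begin{thm}\label{thm:gain}
For every service law and every $\lambda$, this discipline has average age at most $\DB-\Gamma$, where
\begin{equation}
\Gamma=\frac1\lambda\E\left(e^{-Z}-1+Z\right)>0,\qquad Z=\frac{(S-q)^+}{\nu}.
\end{equation}
\end{thm}
\begin{proof}
Take $\theta=\nu+q$. If the server waits, the cycle has mean length $\nu$, and $\frac12\E((X+S)^2)=\nu/\lambda+\nu q$. Hence
\[
\E(c+\nu T')=(T-\theta)\nu+\nu/\lambda+\nu q+\nu m=\nu T .
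\]
If it serves the stored update, then
\begin{align*}
\E(c+\nu T')&=(T-\theta)m+\nu q+\nu(V+m)\\
&=\nu T-\nu\,(y(T)-V).
\end{align*}
So with $\Phi=\nu T-\nu(y(T)-V)^+\ge0$, the conditional mean of $c+\Phi'-\Phi$ is $-\nu\,\E\big((y(T')-V')^+\big)$.

Now $T'\ge S$ and $y(S)\le S$. Given $S$, the variable $\min(V',S)$ is an exponential of rate $\lambda$ truncated at $S$. The drift is therefore at most $-\nu\Gamma$. Cycles have conditional mean length at most $\nu$, so the drift stays nonpositive when $\theta$ is lowered by $\Gamma$, and Lemma~\ref{lem:drift} applies. Finally $\Pp(S>q)>0$, since otherwise $\E(S^2)\le qm<2\nu q$.
\end{proof}

\subsection{The minimum age at light load}
Recall that $S$ is new better than used in expectation (NBUE) if $\E((S-y)^+)\le m\Pp(S>y)$ for all $y\ge0$. In that case $\E(S^n)\le n!\,m^n$ \cite{bp}. The lower bound below uses the accounting familiar from restart strategies \cite{lsz}.

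\begin{thm}\label{thm:light}
If $S$ is NBUE, then for every $\lambda$,
\[
\frac1\lambda+m\le\Delta^*\le\DN\le\frac1\lambda+m+4m\rho^2 .
\]
\end{thm}
\begin{proof}
Let $t_n$ be the $n$th arrival time, with $t_0=0$. Let $t_n+D_n$ be the first delivery time of an update of index at least $n$. Fix $n$ and $B>0$, and condition on all arrival times.

For $i\ge n$, run the discipline with the requirement of update $i$ set to infinity. Let $y_i$ be the service it receives until time $t_n+B$ or the delivery of another update of index at least $n$, whichever is earlier. Then $y_i$ is independent of the true requirement $S^{(i)}$. In the true run, update $i$ receives $\min(S^{(i)},y_i)$ by time $t_n+\min(D_n,B)$. Moreover, $D_n\le B$ implies $S^{(i)}\le y_i$ for some $i$.

The NBUE property reads $\E\min(S,y)\ge m\Pp(S\le y)$. Summing over $i$ gives $\E\min(D_n,B)\ge m\Pp(D_n\le B)$. The same expectation is at least $B\Pp(D_n>B)$, so it is at least $mB/(m+B)$.

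The age at time $t$ is the time since the last arrival plus
\[
\sum_n(t_n-t_{n-1})\mathbf 1\{t_n\le t<t_n+D_n\}.
\]
Integrating gives $\Delta\ge1/\lambda+mB/(m+B)$. Now let $B\to\infty$.

For the upper bound, use $e^{-z}-1+z\ge z^2/2-z^3/6$ and $((S-q)^+)^2\ge S^2-2qS$. Since $\E(S^3)\le6m^3$ and $q\ge m\rho/(2(1+\rho))$,
\[
\Gamma\ge\frac q{(1+\rho)^2}-\frac{m\rho^2}{(1+\rho)^3}\ge\frac{q(1-2\rho)}{(1+\rho)^2}.
\]
Together with $\Gamma>0$ this gives $q-\Gamma\le4\rho q$. Also $q\le m\rho$, so Theorem~\ref{thm:gain} completes the proof.
\end{proof}

\section{M/G/1/2 with early preemption}\label{sec:pre}

In this section and the next we assume
\begin{equation}\label{eq:ass}
S\ge s_0m,\qquad C_S\le1,\qquad\rho\ge4,
\end{equation}
where $s_0>0$. The positive constants $C,b$ and the constants in $O(\cdot)$ depend only on $s_0$.

We consider disciplines of the following form. After a delivery, the server either waits for the next arrival, or starts the stored update and sets a deadline $t^*$. If an update arrives within time $t^*$, it replaces the stored one. No other preemption takes place. Hence $(w,x)$ is $(X,0)$ or $(0,V)$.

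The stored update is used only if $V\le v$, where $v>0$ is a constant, and we always have $t^*+v\le s_0m$. This has two consequences. First, no service ends before the deadline, so the requirement of the delivered update is a copy of $S$ independent of the past and of $(w,x)$. Second, the last $v$ time units of that service lie after the choice of $(w,x)$. Since values of $V'$ above $v$ are not distinguished, $V'$ can be treated as an independent exponential of rate $\lambda$.

\subsection{Average age calculation}
The \emph{doubling rule} uses the stored update whenever $V\le v=s_0m/3$, and sets $t^*=2V$.

\begin{thm}\label{thm:double}
Let $a_n=\int_0^vy^n\lambda e^{-3\lambda y}\,\mathrm dy$. The doubling rule has average age
\begin{equation}\label{eq:double}
m+a_1+\frac{m+\E(w)}2+\frac{\mathrm{Var}(S)+\mathrm{Var}(w)}{2(m+\E(w))},
\end{equation}
where
\begin{align*}
\E(w)&=(1-a_0)/\lambda-2a_1,\\
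\E(w^2)&=2(1-a_0)/\lambda^2-4a_1/\lambda-4a_2 .
\end{align*}
This formula needs only $S\ge s_0m$. Under \eqref{eq:ass} it equals
\begin{equation}\label{eq:exp}
\Delta_\infty+\frac1{3\lambda}+\frac{16}{81\lambda^2m}+O\left(\frac m{\rho^3}+\frac{C_S}\lambda\right).
\end{equation}
\end{thm}
\begin{proof}
After the first cycle, the pairs $(w,x)$ are i.i.d.\ and independent of the delivered requirements. The renewal-reward theorem gives $\Delta=\E(T)+\E(Y^2)/(2\E(Y))$ with $Y=w+S$.

The stored update is delivered on the event $\{V\le v,\ X>2V\}$. On this event $V$ has sub-probability density $\lambda e^{-3\lambda y}$, and $X-2V$ is an independent exponential. Thus $\E(x)=a_1$. Subtracting the contribution of this event from $\E(X)$ and $\E(X^2)$ gives the moments of $w$.

Up to relative errors $O(e^{-b\rho})$ we have $a_n=n!/(3^{n+1}\lambda^n)$, $\E(w)=4/(9\lambda)$ and $\mathrm{Var}(w)=32/(81\lambda^2)$. Substitution gives \eqref{eq:exp}.
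\end{proof}

\subsection{Finding the optimal deadline}
Choose the time unit so that $m=1$ and $\lambda=\rho$. Put
\[
\psi(T,w)=(T+1-\theta)w+\tfrac12w^2 .
\]
This is the cost of postponing service by $w$, as in \cite{sun}. Expanding $c$ gives the identity
\begin{multline}\label{eq:id}
c(T,w,S)+(x+S)-T=\psi(T,w)+x\\
+(T+w-\theta)(S-1)+S+\tfrac12S^2-\theta .
\end{multline}
For fixed $T,w,x$, the mean of the second line is $\Delta_\infty-\theta$.

Let $\mathcal H$ be the set of functions $h$ on $[0,\infty)$ with $h(0)=0$ and all difference quotients in $[1,1+1/\lambda]$. The value $h(x)$ will be the cost of serving an update of age $x$. Let $S,V,X$ be independent, with $V$ and $X$ exponential of rate $\lambda$. For $(\theta,h)\in\mathbb R\times\mathcal H$ define
\[
M(x)=\E\min\{h(V),\psi(x+S,X)\},
\]
and consider the equations
\begin{equation}\label{eq:fp}
\theta=\Delta_\infty+M(0),\qquad h(x)=x+M(x)-M(0).
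\end{equation}

\begin{lemma}\label{lem:fp}
The equations \eqref{eq:fp} have a unique solution in $\mathbb R\times\mathcal H$. Iterating them converges geometrically with ratio $3/\lambda$. The solution satisfies $|\theta-\Delta_\infty|\le2/\lambda$.
\end{lemma}
\begin{proof}
The space is complete under the metric
\[
d=\max\Big\{|\theta_1-\theta_2|,\ \sup_{x>0}|h_1(x)-h_2(x)|/x\Big\}.
\]
The right sides of \eqref{eq:fp} map it into itself, because
\begin{equation}\label{eq:Mp}
M'(x)=\E\left(Xe^{-\lambda h^{-1}(\psi(x+S,X)^+)}\right)\in[0,1/\lambda].
\end{equation}
Take two points at distance $d$. Their values of $M(0)$ differ by at most $d\,\E(V+X)=2d/\lambda$. Changing $\theta$ alone moves the exponential in \eqref{eq:Mp} by at most $\lambda dX$. For a change of $h$ alone, note that $h_1(y_1)=h_2(y_2)$ and $y_1\le y_2$ imply $y_2-y_1\le dy_1$. The exponential then moves by at most $\lambda dy_1e^{-\lambda y_1}\le d$. So $M'$ changes by at most $\E(\lambda dX^2+dX)=3d/\lambda$, and the map is a contraction.

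At the fixed point, $M(0)\le\E h(V)\le2/\lambda$. Hence $\theta\le5/2$ and $M(0)\ge-\frac32\E(X)$.
\end{proof}

From now on $(\theta,h)$ is this solution unless stated otherwise. In arbitrary time units, $\theta$ means $m$ times the solution for service time $S/m$ and rate $\rho$.

\begin{lemma}\label{lem:exp}
The constant $\theta$ has the expansion \eqref{eq:exp}.
\end{lemma}
\begin{proof}
Put $\kappa=M'(0)$, $U=\lambda X$ and $\gamma=\theta-3/2=C_S/2+M(0)$. By \eqref{eq:Mp}, $M'$ is $(2/\lambda)$-Lipschitz, so $|h(y)-(1+\kappa)y|\le y^2/\lambda$. Let $\varphi(z)=1-e^{-z}$ for $z\ge0$ and $\varphi(z)=z$ for $z<0$. Averaging over $V$ gives
\begin{gather*}
\lambda M(0)=(1+\kappa)\,\E\varphi\Big(\frac U2+\frac D{1+\kappa}\Big)+O(\lambda^{-2}),\\
D=\Big(S-1-\gamma-\frac\kappa2\Big)U+\frac{U^2}{2\lambda}.
\end{gather*}
The derivative of $\varphi$ is 1-Lipschitz, and $\E(D^2)=O(C_S+\lambda^{-2})$. Also $\E\varphi(U/2)=\frac13$, $\E(Ue^{-U/2})=\frac49$ and $\E(U^2e^{-U/2})=\frac{16}{27}$. Therefore
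\begin{equation}\label{eq:M0}
\lambda M(0)=\frac13+\frac\kappa9-\frac{4\gamma}9+\frac8{27\lambda}+O(C_S+\lambda^{-2}).
\end{equation}
In particular $\gamma=1/(3\lambda)+O(C_S+\lambda^{-2})$.

Next, $\lambda h^{-1}(\psi(S,X)^+)$ differs from $U/2$ by at most $C(|S-1|+C_S+1/\lambda)(U+U^2)$. So \eqref{eq:Mp} gives $\kappa=4/(9\lambda)+O(C_S+\lambda^{-2})$. The coefficient of $1/\lambda$ in \eqref{eq:M0} is thus $\frac4{81}-\frac4{27}+\frac8{27}=\frac{16}{81}$.
\end{proof}

\section{The minimum age at heavy load}\label{sec:min}

Fix $\eta=10^{-3}$. Call a requirement \emph{typical} if $|S/m-1|\le\eta$, and measure the tails by
\[
\varepsilon=\E\left((1+S/m)^2\,\mathbf 1\{|S/m-1|>\eta\}\right).
\]

\subsection{All disciplines}
In the next two lemmas, $m=1$, $\lambda\ge1/\eta$ and $\varepsilon\le\eta^2$. Then $C_S\le2\eta^2$, and Lemma~\ref{lem:fp} gives $|\theta-3/2|\le3\eta$.

\begin{lemma}\label{lem:up}
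Use the stored update if $V\le v=s_0/10$ and $T\ge3/4$, with the deadline $t^*\ge0$ defined by $\psi(T,t^*)=h(V)$. Then $\Delta\le\theta+C(\varepsilon+e^{-b\lambda})/\lambda$.
\end{lemma}
\begin{proof}
When the stored update is used, $T+1-\theta\ge0.24$ and $h(V)\le2v$. Hence $t^*\le9v$, and the discipline has the form described in Section~\ref{sec:pre}.

Let $Q(T,V)$ be the conditional mean of $\psi(T,w)+h(x)$. It is the mean over $X$ of $\min\{h(V),\psi(T,X)\}$ if the stored update is used, and of $\psi(T,X)$ otherwise. By \eqref{eq:id} and \eqref{eq:fp}, given the past,
\[
\E(c+T'-T)=Q(T,V)-\E M(x).
\]
Given also $x\le v$, the mean of $Q(T',V')$ exceeds $M(x)$ by at most
\[
\E\left(\psi(x+S,X')^+\,\mathbf 1\{V'>v\text{ or }S<3/4\}\right),
\]
which is at most $C(\varepsilon+e^{-\lambda v})/\lambda$. This bounds the drift for $\Phi=T+Q(T,V)$, which is bounded below. Cycles have conditional mean length at least one, so Lemma~\ref{lem:drift} applies with $\theta$ raised by this amount.
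\end{proof}

The difficulty in the converse is selection. A discipline may work on several updates, and choose which to deliver after seeing their progress and later arrivals. We therefore predict the next delivery when an update is half served, and show that wrong predictions cost the discipline more than it can gain from them.

\begin{lemma}\label{lem:low}
Every discipline has $\Delta\ge\theta-C(\varepsilon+e^{-b\lambda}/\lambda)$.
\end{lemma}
\begin{proof}
Let $J$ be the number of useful deliveries in $[0,\tau]$.

\emph{Step 1: an in-order schedule.} Put $F_0=0$ and $F_j=\max(F_{j-1},g_j)+S_j$. The useful updates $i,\dots,j$ are all served within $[g_i,d_j]$, so $r_j=d_j-F_j\ge0$. In this proof,
\[
x_j=(F_{j-1}-g_j)^+,\qquad w_j=(g_j-F_{j-1})^+
\]
and $T_j=x_j+S_j$, with $T_0=0$, describe the fictitious schedule that delivers update $j$ at $F_j$. Postponing that delivery to $d_j$ adds the area $r_j(g_j-g_{j-1})$.

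Let $V(t)$ be the distance from $t$ to the last arrival at or before $t$, and $X(t)$ the distance to the first arrival after $t$. Set $\Phi_0=0$ and
\begin{align*}
L(T,t)&=\min\{h(V(t)),\ \psi(T,X(t))^+,\ \eta\},\\
\Phi_j&=\min(T_j,2)+L(T_j,F_j),\\
R_j&=c(T_{j-1},w_j,S_j)+\Phi_j-\Phi_{j-1}+r_j(g_j-g_{j-1}).
\end{align*}
Since $\Phi_j$ is bounded,
\begin{equation}\label{eq:R}
\int_0^\tau(\Delta(t)-\theta)\,\mathrm dt\ge\sum_{j\le J}R_j-O(1).
\end{equation}

\emph{Step 2: crude bounds.} Call $j$ \emph{exceptional} if $j=1$ or one of $S_{j-1},S_j$ is not typical. Call any other index \emph{loose} if $\max(x_j,w_j,r_j)\ge1/10$, and \emph{tight} otherwise. For every $j$ we have $R_j\ge-\theta^2/2-2-\eta\ge-4$.

Suppose $j$ is not exceptional, and put $\bar T=\min(T_{j-1},2)\in[1-\eta,2]$. Then
\begin{align*}
c(T_{j-1},w_j,S_j)&\ge(\bar T-\theta)S_j+\tfrac12S_j^2+(\bar T+S_j-\theta)w_j\\
&\ge\bar T-1-5\eta+w_j/3 .
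\end{align*}
Also $\min(T_j,2)\ge1-\eta+\min(x_j,1)$. Hence
\[
R_j\ge-7\eta+w_j/3+\min(x_j,1)+r_j(g_j-g_{j-1}).
\]
If $x_j<1/10$, then $g_j-g_{j-1}=T_{j-1}+w_j-x_j\ge1/2$. It follows that $R_j\ge1/30-7\eta$ for loose $j$, and $R_j\ge-7\eta$ for tight $j$.

\emph{Step 3: the prediction.} Let $H_j$ be the first time in cycle $j$ at which the accumulated service of an update generated after $g_{j-1}$ reaches $1/2$ without completing it. Break ties by arrival order, and put $H_j=\infty$ if there is no such time. This is a stopping time. Let $g$ and $S$ be the generation time and requirement of that update, and put
\[
f=\max(F_{j-1},g),\qquad x=f-g,\qquad w=f-F_{j-1}.
\]
The conditions
\begin{equation}\label{eq:cond}
T_{j-1}\le2,\qquad \max(x,w)<\tfrac1{10},\qquad H_j\le f+\tfrac35
\end{equation}
can be checked at time $H_j$. If they hold and $S$ is typical, define
\begin{multline}\label{eq:zeta}
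\zeta_j=(T_{j-1}+w-\theta)(S-1)+S+\tfrac12S^2-\theta\\
+x-h(x)+L(x+S,f+S).
\end{multline}
In all other cases put $\zeta_j=0$. Term-by-term estimation gives $|\zeta_j|\le8\eta$.

Condition on the history at $H_j<\infty$ and assume \eqref{eq:cond}. The requirement $S$ has its original law conditioned on $S>1/2$, and later arrivals form an independent Poisson process. Since $h(y)\ge y$, the term $L$ depends only on arrivals after $f+S-\eta$. For typical $S$ this time is later than $H_j$. So in \eqref{eq:zeta} we may replace $V(f+S)$ and $X(f+S)$ by independent exponentials $V$ and $X$.

With this replacement, and with $S$ drawn from its unconditioned law, \eqref{eq:fp} shows that the expression \eqref{eq:zeta} has mean
\[
\E(L)-M(x)\ge-\E\big((h(V)-\eta)^+\big)\ge-\frac2\lambda e^{-\lambda\eta/2}.
\]
Restricting to typical $S$ changes this mean by $O(\varepsilon)$, and $\Pp(S>1/2)\ge1/2$. Thus $\zeta_j$ has conditional mean at least $-C(\varepsilon+e^{-b\lambda}/\lambda)$. At most $2\tau$ updates reach service $1/2$ by time $\tau$, so
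\begin{equation}\label{eq:sumz}
\E\sum_j\zeta_j\mathbf 1\{H_j\le\tau\}\ge-C(\varepsilon+e^{-b\lambda}/\lambda)\,\tau .
\end{equation}

\emph{Step 4: two consecutive tight indices.} Suppose $j-1$ and $j$ are tight. The interval $[g_{j-1},d_j]$ has length
\[
S_{j-1}+S_j+x_{j-1}+w_j+r_j<S_{j-1}+S_j+\tfrac3{10}.
\]
So no third update receives service $1/2$ in it. By time $d_{j-1}$, update $j$ has received at most $r_{j-1}+x_j<1/5$. Hence update $j$ is the one selected in Step 3. It still needs service $S_j-1/2$ after $H_j$, so $H_j\le f+r_j+1/2$, and \eqref{eq:cond} holds.

If $g_j\le F_{j-1}$, then $w_j=0$ and $x_j\ge V(F_{j-1})$. Otherwise $x_j=0$ and $w_j\ge X(F_{j-1})$. Both $h$ and $\psi(T_{j-1},\cdot)$ increase from zero, so in either case
\[
\psi(T_{j-1},w_j)+h(x_j)\ge L(T_{j-1},F_{j-1}).
\]
Since $T_{j-1},T_j<2$, identity \eqref{eq:id} now gives $R_j\ge\zeta_j$.

\emph{Step 5: summation.} Let $N_\ell$ and $N_e$ count the loose and exceptional indices up to $J$. Step 4 covers all but at most $2(N_\ell+N_e)$ indices. For the others, Step 2 and $|\zeta_j|\le8\eta$ apply. Therefore
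\[
\sum_{j\le J}(R_j-\zeta_j)\ge\Big(\frac1{30}-30\eta\Big)N_\ell-5N_e\ge-5N_e .
\]
At most $2\tau/s_0$ updates receive service $s_0/2$ by time $\tau$. Whether a given update does so is independent of its requirement, because $S\ge s_0$. Hence $\E(N_e)\le1+4\varepsilon\tau/s_0$. Finally, $\sum_{j\le J}\zeta_j$ differs from the sum in \eqref{eq:sumz} by at most one term. Take expectations in \eqref{eq:R} and divide by $\tau$.
\end{proof}

We can now state the main result, in arbitrary time units.

\begin{thm}\label{thm:main}
Under \eqref{eq:ass}, the minimum average age over all disciplines satisfies
\[
|\Delta^*-\theta|\le C\left(m\varepsilon+e^{-b\rho}/\lambda\right).
\]
The same holds for the minimum over disciplines that store one update and never resume an interrupted one. Moreover,
\[
\Delta^*=\Delta_\infty+\frac1{3\lambda}+\frac{16}{81\lambda^2m}
+O\left(\frac m{\rho^3}+\frac{C_S}\lambda+m\varepsilon\right),
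\]
and the doubling rule attains this expansion.
\end{thm}
\begin{proof}
If $\rho\ge1/\eta$ and $\varepsilon\le\eta^2$, the first two claims follow from Lemmas~\ref{lem:up} and~\ref{lem:low}. Otherwise they hold for large $C$, since $0\le\Delta^*\le\DB=O(m)$ and $\theta=O(m)$. Lemma~\ref{lem:exp} and Theorem~\ref{thm:double} give the rest.
\end{proof}

For deterministic service, $\varepsilon=C_S=0$. The theorem then gives the minimum age of the M/D/1 queue with a relative error exponentially small in the load.

\subsection{Non-preemptive disciplines}

\begin{thm}\label{thm:np}
Under \eqref{eq:ass},
\begin{align*}
\DB&=\Delta_\infty+\frac1{2\lambda}+O\left(\frac m{\rho^2}+\frac{C_S}\lambda\right),\\
\DN&=\Delta_\infty+\frac{1-e^{-1/2}}\lambda+O\left(\frac m{\rho^2}+\frac{C_S}\lambda+m\varepsilon\right).
\end{align*}
\end{thm}
\begin{proof}
Let $m=1$. The first line follows from \eqref{eq:nys}. The variable $(S-q)/\nu$ has mean $1/2+O(C_S+1/\lambda)$ and variance at most $C_S$. Hence $\lambda\Gamma=e^{-1/2}-1/2+O(C_S+1/\lambda)$, and Theorem~\ref{thm:gain} gives the upper bound on $\DN$.

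For the lower bound we may assume $\varepsilon\le\eta^2$, since otherwise the error term covers the claim. Take a non-preemptive discipline of finite age. Give each served update the timestamp of the newest arrival at the start of its service. This can only lower the age. Let cycles now run between service completions, and let $V$ be the age of the newest arrival at a completion. If the service just completed had length $S$, put
\begin{gather*}
\alpha=S+1-\Delta_\infty-1/\lambda,\\
\ell=\min(V,\alpha^+/\lambda)-\tfrac12(\alpha^-)^2 .
\end{gather*}
Since $\alpha^+/\lambda\le S$, the mean of $\ell$ given the history at the start of that service is
\[
\bar\ell=\E(1-e^{-\alpha^+})/\lambda-\tfrac12\E((\alpha^-)^2)\le1/\lambda .
\]
Here $\alpha>0$ for typical $S$, and $1-e^{-\alpha^+}\ge\varphi(\alpha)$. So $\bar\ell\ge(1-e^{-1/2})/\lambda-O(\lambda^{-2}+C_S/\lambda+\varepsilon)$.

For the rest of this proof take $\theta=\Delta_\infty+\bar\ell$. Since $T\ge S$, we have $\psi(T,w)\ge\alpha^+w-(\alpha^-)^2/2$. Let $z$ be the time the discipline would wait if no arrival came. Then $w\ge\min(z,X)$, and $x\ge V$ when $X>z$. Given the past,
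\begin{align*}
\E(\alpha^+w+x)&\ge(1-e^{-\lambda z})\alpha^+/\lambda+e^{-\lambda z}V\\
&\ge\min(V,\alpha^+/\lambda).
\end{align*}
By \eqref{eq:id}, $c+\Phi'-\Phi$ has nonnegative conditional mean for $\Phi=T+\ell$.

If the server is idle at time $\tau$, start a dummy service then. Let $N$ index the first service to end after $\tau$, so that $\E(N)=O(\tau)$. Optional stopping gives $\E\int_0^{d_N}(\Delta(t)-\theta)\,\mathrm dt\ge-\E(\Phi_N)-O(1)$. The integral beyond $\tau$ is at most $\Delta(\tau)S_N+S_N^2/2$, and $\Phi_N\le\Delta(\tau)+2S_N$. Both bounds have mean $o(\tau)$. Indeed, $\Delta(\tau)^2\le2\int_0^\tau\Delta(t)\,\mathrm dt$ has mean $O(\tau)$, and Wald's identity gives $\E(S_N^2)\le B^2+\E(N)\E(S^2\mathbf 1\{S>B\})$ for every $B$. Hence $\Delta\ge\theta$.
\end{proof}

\section{The minimum age with HARQ}\label{sec:harq}

\subsection{Infinite Incremental Redundancy}
Under IIR, one coded symbol is sent per time unit, and an update is complete once $K$ of its symbols escape erasure. So $S$ is negative binomial, with
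\[
m=\frac K{1-\delta},\qquad C_S=\frac\delta K,\qquad\Delta_\infty=\frac{3K+\delta}{2(1-\delta)} .
\]

\begin{thm}\label{thm:iir}
Fix $\delta\in[0,1)$. Under IIR the following hold, with constants depending only on $\delta$.
\begin{enumerate}
\item For all $K$ and $\lambda$, $0\le\Delta^*-1/\lambda-m\le4m\rho^2$ and $\Delta^*<\DB$. If $K\ge2$, then $\DB-\Delta^*\ge m\rho/(48(1+\rho)^2)$.
\item If $\rho\ge4$, then $|\Delta^*-\theta|\le C(e^{-bK}+e^{-b\rho}/\lambda)$, and
\begin{multline*}
\Delta^*=\frac{3K+\delta}{2(1-\delta)}+\frac1{3\lambda}+\frac{16(1-\delta)}{81\lambda^2K}\\
+O\left(\frac1{\lambda^3K^2}+\frac1{\lambda K}+e^{-bK}\right).
\end{multline*}
\item If $\lambda$ stays bounded and $\lambda K\to\infty$, then
\begin{gather*}
\lambda(\DB-\Delta_\infty)\to\tfrac12,\qquad\lambda(\Delta^*-\Delta_\infty)\to\tfrac13,\\
\lambda(\DN-\Delta_\infty)\to1-e^{-1/2}.
\end{gather*}
\end{enumerate}
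\end{thm}
\begin{proof}
An unfinished update needs at most $K$ more unerased symbols, so $S$ is NBUE and Theorems~\ref{thm:gain} and~\ref{thm:light} apply. If $K\ge2$, then $q\le3m/4$ and $\E(Z)\ge\rho/(4(1+\rho))$. Jensen's inequality and $e^{-z}-1+z\ge z^2/3$ on $[0,1]$ give the stated gap.

Condition \eqref{eq:ass} holds with $s_0=1-\delta$. The Chernoff bound for a sum of $K$ geometric variables and the Cauchy--Schwarz inequality give $m\varepsilon\le Ce^{-bK}$. The remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:np}.
\end{proof}

\subsection{Fixed Redundancy}
Under FR \cite{nys}, a packet occupies $n_s$ channel uses and is decodable if at least $k_s$ of its symbols are unerased. An update of $K=k_pk_s$ symbols is complete after $k_p$ decodable packets. Let $\epsilon_p$ be the probability that a packet is not decodable.

\begin{thm}
Theorem~\ref{thm:iir} holds for FR with $(K,\delta)$ replaced by $(k_p,\epsilon_p)$ and time measured in packets. For every $\lambda$ and every choice of $(n_s,k_s,k_p)$, the minimum age under IIR with $K=k_pk_s$ is at most the minimum age under FR.
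\end{thm}
\begin{proof}
The number of packets needed is negative binomial with parameters $(k_p,1-\epsilon_p)$, which proves the first claim.

For the second, $k_p$ decodable packets contain at least $K$ unerased symbols. The requirements can therefore be coupled so that $S_{\mathrm{IIR}}\le S_{\mathrm{FR}}$. An IIR server can imitate any FR discipline as follows. When an update completes, it draws $S_{\mathrm{FR}}$ from its conditional law given $S_{\mathrm{IIR}}$, and leaves unused any further service that the FR discipline would give that update. No delivery occurs later than under FR.
\end{proof}

\section{Numerical results}\label{sec:num}

We use the parameters $K=100$ and $\delta=0.2$ of \cite{nys}, for which $\Delta_\infty=187.625$. The table lists the exact IIR ages \eqref{eq:nys} and \eqref{eq:double}, and the three explicit terms of \eqref{eq:exp}.
\begin{center}
\begin{tabular}{ccccc}
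\hline
$\lambda$&$\rho$&Blocking&Doubling rule&Expansion\\
\hline
0.02&2.5&219.73&211.30&208.24\\
0.05&6.25&198.99&194.97&194.92\\
0.10&12.5&192.99&191.11&191.12\\
\hline
\end{tabular}
\end{center}
The doubling rule removes between 26\% and 36\% of the excess of blocking over $\Delta_\infty$. The constants in Lemma~\ref{lem:low} were not optimized, and they are too large to certify near-optimality at $K=100$.

\section{Conclusion}

We compared the bufferless disciplines of \cite{nys} with the best causal discipline. One waiting place improves on blocking at every arrival rate. For NBUE service times it is enough to reach the minimum age up to $O(m\rho^2)$. For long HARQ updates at heavy load, one waiting place with early preemption reaches the minimum up to an exponentially small relative error. In that regime, random arrivals cost $1/(3\lambda)$ to first order, and every non-preemptive discipline pays more. At intermediate loads we have only bounds, and the exact minimum remains open.

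\end{document}
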